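# The Ideal Rate of Zeroth-Order Least Squares: Optimal for Every Log-Concave Design, but Not for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when $d^2/T$, the "ideal rate" of the preconditioned zeroth-order method PaZO, is a true limit. First, we prove that after $k$ adaptively chosen linear measurements of an isotropic log-concave vector, the posterior mean has expected squared norm $O(k)$ in every dimension. Consequently, for **each** log-concave design, least squares with Gaussian noise and signal-to-noise ratio at most one has minimax excess risk $\Theta(\min\{1,d^2/(kT)\})$, given $T$ examples and $2\le k\le d$ loss evaluations per example. The lower bound also holds for logistic regression. Second, we show that log-concavity cannot be replaced by moment or concentration assumptions. We construct smooth designs that satisfy PaZO's fourth-moment condition and on which two evaluations per example give the first-order rate $d/T$, provided the design law is known. One of them is a 2-Lipschitz image of a standard Gaussian.

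## 1 Introduction

Zeroth-order optimizers such as MeZO [19] train a model from a few loss values per example. Zhao, Ding, Fang and Lin [23] study how the perturbations of such a method should be shaped. On least squares with Hessian $H$, their method PaZO perturbs along $H^{-\alpha}u$ with $u$ Gaussian. Under a fourth-moment condition on the features, the leading term of their bound is
$$\operatorname{tr}(H^{2\alpha-1})\operatorname{tr}(H^{1-2\alpha})/T ,$$
which is minimized at $\alpha=1/2$, where it equals $d^2/T$. They call this rate ideal, on the intuition that one step sees one dimension of the gradient. They prove no lower bound.

The intuition needs justification. A loss value depends on one linear functional of the feature vector $x$. For Gaussian $x$, the best reconstruction of $x$ from that functional moves along a line. For other laws it moves along a curve, which may explore many dimensions. Lower bounds built on one hard distribution do not say whether a nonlinear decoder can exploit the distribution at hand. We therefore ask:

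*A. How much of a feature vector can $k$ linear measurements reveal?*

*B. For which designs is $d^2/T$ a lower bound on every zeroth-order algorithm?*

*C. Do the least-squares assumptions of [23] leave room for a faster rate?*

Our contributions are:

1. (Answer to Question *A*.) For an isotropic log-concave vector, $k$ measurements explain at most $Ck$ units of variance, even with adaptive directions and nonlinear decoding (Theorem 3.3). Reading $k$ coordinates explains at least $k$, so the order is exact.
2. (Answer to Question *B*.) For every log-concave design, $\min\{1,d^2/(kT)\}$ is the minimax order for least squares with Gaussian noise on the unit signal ball, for $2\le k\le d$ (Theorem 3.6). The lower bound allows unlimited memory, knowledge of the design law, and adaptivity within an example. It extends to the logistic loss (Theorem 3.7).
3. (Answer to Question *C*.) Yes, by the largest possible factor. On two explicit smooth designs, an algorithm that knows the design law attains $d/T$ with two evaluations per example (Theorem 4.1). One design satisfies a dimension-free log-Sobolev inequality. The other is a mixture of $O(d^2)$ Gaussians.

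**Notations.** The letters $c,C$ denote positive universal constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the Euclidean, operator and Hilbert–Schmidt norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. A vector is *isotropic* if it is centered with identity covariance. For a positive definite $n\times n$ matrix $D$, let
$$\Phi(D)=\operatorname{tr}D-n-\log\det D\ \ge 0,$$
with $\Phi=0$ and $\det=1$ when $n=0$.

## 2 Related Work

**Zeroth-order lower bounds:** Duchi et al. [12] give minimax rates for convex optimization with two or more evaluations per sample. Regression from a few observed attributes is studied in [10, 15]. The lower bounds in these works are worst case over distributions, whereas ours holds design by design. Our reduction to the trace of the Fisher information is the van Trees method [13], used as in Barnes, Han and Özgür [2] for messages of $k$ bits. Their bit-counting bounds do not apply here, because our measurements are exact real numbers.

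**Conditional means given projections:** Hall and Li [14] and Leeb [17] show that conditional means are nearly linear for *most* directions. An algorithm chooses its directions, so we need a bound for *all* of them. The closest result we know is the slice-regression estimate of Zhang et al. [22], proved for a lower bound on exact-value zeroth-order optimization. Like the first part of our Step I, it controls the conditional mean on a single slice through planar marginals. Such an estimate does not iterate on its own for general log-concave laws, because conditioning can enlarge the covariance. Our new ingredients are a dimension-free bound on the log-determinant of a slice, and a potential that sums this bound over adaptive measurements. Tracking the covariance of a posterior is an idea from Eldan's stochastic localization [11].

**Thin-shell inequalities:** We use the inequality $\operatorname{Var}|Z|^2\le8\|\operatorname{Cov}Z\|_{\rm HS}^2$ for centered log-concave $Z$. To our knowledge it is due to Letwin [18], following work of Chen and Klartag [9] on the isotropic case. Neither the inequality nor its proof is ours. Appendix D reconstructs the argument from earlier published results.

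## 3 Theoretical Limits of Zeroth-Order Methods

### 3.1 Problem Setup

The *design* is the law of $x\in\mathbb R^d$. We assume that $\Sigma=\mathbb E[xx^\top]$ is finite and invertible. The design is *log-concave* if it has a log-concave density, and it need not be centered. The objective is $f(\theta)=\mathbb E\,F(\theta;(x,y))$, with minimizer $\theta^*$.

**Definition 3.1** ($k$-point algorithm). *In round $t=1,\dots,T$, a fresh example $(x_t,y_t)$ is drawn. The algorithm chooses $\theta_{t,1},\dots,\theta_{t,k}$ one at a time and observes each value $F(\theta_{t,j};(x_t,y_t))$. Every choice, and the final output $\hat\theta$, may depend on the design law, a random seed and all earlier values. The minimax risk of the design is*
$$\mathcal R_k(T)=\inf_{\text{algorithms}}\ \sup_{\|\theta^*\|_\Sigma\le1}\ \mathbb E\,[f(\hat\theta)-f(\theta^*)].$$

The theoretical form of PaZO has $k=2$, and its practical form has $k=3$. Mini-batch methods that evaluate the same $k$ points on every example of a batch are covered, with $T$ counting examples.

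**Definition 3.2** (Explained variance). *An adaptive $k$-measurement of $X$ observes $\langle u_1,X\rangle,\dots,\langle u_k,X\rangle$, where $u_j$ depends on an independent seed and the earlier values. Let $b$ be the conditional mean of $X$ given the seed and all $k$ values. The explained variance $V_k$ of a design is the supremum of $\mathbb E|b|^2$ over adaptive $k$-measurements of $X=\Sigma^{-1/2}x$.*

Jensen's inequality gives $V_k\le d$ for every design. Our main result answers Question *A*.

**Theorem 3.3** (Measurements of log-concave vectors). *Let $X$ be isotropic and log-concave in $\mathbb R^d$, and measure it adaptively in $k\le d$ orthonormal directions. Let $b$ be the posterior mean, and let $D$ be the posterior covariance on the orthogonal complement of those directions. Then*
$$\mathbb E|b|^2+\mathbb E\,\Phi(D)\le Ck .$$
*Moreover, every log-concave design has $V_k\le Ck$ for all $k\ge1$.*

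The second term says that the unmeasured part keeps its covariance, up to a total distortion of $O(k)$ that does not depend on $d$. The theorem also shows that principal components are optimal for explained variance, up to a constant, among all adaptive and nonlinear schemes.

**Corollary 3.4.** *Let $X$ be log-concave with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Every adaptive $k$-measurement with $k\le d$ satisfies $\mathbb E|b-\mathbb EX|^2\le C\sum_{i\le k}\lambda_i$.*

Both results are proved in Appendix A.

### 3.2 Case Study: Least Squares Regression

Let $y=\langle\theta^*,x\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $x$, and let $F=\frac12(y-\langle\theta,x\rangle)^2$. After dividing the data by the noise level, this is the normalization of [23]. The Hessian is $\Sigma$, and the excess risk is $\frac12\|\theta-\theta^*\|_\Sigma^2$.

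The fourth-moment condition we use is
$$\mathbb E\langle v,x\rangle^4\le C\|v\|_\Sigma^4\quad\text{for all }v. \tag{1}$$
Diagonalizing $B\succeq0$ and applying Cauchy–Schwarz shows that (1) implies $\mathbb E[xx^\top Bxx^\top]\preceq C\operatorname{tr}(\Sigma B)\Sigma$, which is Assumption 3.4 of [23]. Log-concave designs satisfy (1) by Fact E.3.

**Proposition 3.5** (Any design). *For least squares, and for the logistic model of Section 3.3, every $k$-point algorithm and every $R>0$ satisfy*
$$\sup_{\|\theta^*\|_\Sigma\le R}\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ \ge\ \frac{d^2}{\pi^2d^2/R^2+T\,V_{k+1}} .$$

**Theorem 3.6** (Minimax rate on log-concave designs). *For least squares with any log-concave design, $2\le k\le d$ and $T\ge1$,*
$$\mathcal R_k(T)\asymp\min\Big\{1,\frac{d^2}{kT}\Big\}.$$
*When $T\ge d^2/k$, the rate is attained by averaging PaZO's gradient estimates with $\alpha=1/2$.*

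So no log-concave design lets any two- or three-point method improve the order $d^2/T$. Additional evaluations help at most linearly.

### 3.3 General Functions

The argument uses only that the loss depends on $\theta$ through $\langle\theta,x\rangle$ and that the label's score is controlled. We illustrate this with the logistic model:
$$y\in\{0,1\},\qquad \mathbb P(y=1\mid x)=\frac1{1+e^{-\langle\theta^*,x\rangle}},\qquad F=\log\big(1+e^{\langle\theta,x\rangle}\big)-y\langle\theta,x\rangle .$$
Here the gradient covariance at $\theta^*$ equals the Hessian, as Assumption 3.3 of [23] requires.

**Theorem 3.7** (Logistic loss). *For the logistic model with any log-concave design, $k\ge1$ and $T\ge1$, we have $\mathcal R_k(T)\ge c\min\{1,d^2/(kT)\}$.*

Proposition 3.5 and Theorems 3.6 and 3.7 are proved in Appendix B.

## 4 An Algorithm That Beats the Ideal Rate

We now answer Question *C*.

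**Theorem 4.1.** *For every $d\ge2$ there are two centered designs with smooth positive densities that satisfy (1) and $cI\preceq\Sigma\preceq CI$, and on which least squares has*
$$\mathcal R_2(T)\asymp\min\{1,d/T\}.$$

*(a) The first is a 2-Lipschitz image of a standard Gaussian vector. In particular, it is sub-Gaussian and satisfies Poincaré and log-Sobolev inequalities, all with universal constants.*

*(b) The second is a mixture of $O(d^2)$ Gaussians with common covariance $\eta^2I$, where $\eta\asymp d^{-3}$.*

Design (a) shows that dimension-free concentration cannot replace log-concavity in Theorem 3.6, but it has exponentially fine structure. Design (b) shows that under (1), polynomially fine structure is enough. It resembles a finite vocabulary, in which one scalar identifies the token.

In both designs the first coordinate $x_1$ encodes much of $x$. The algorithm uses an odd decoder $\varphi:\mathbb R\to\mathbb R^d$ and the matrix $A=\mathbb E[\varphi(x_1)x^\top]$. It has three steps.

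**Step I. Evaluate along one fixed direction.** With $\mu=T^{-1/2}$, obtain $a_\pm=\sqrt{2F(\mp\mu e_1;(x,y))}=|y\pm\mu x_1|$.

**Step II. Decode.** Form
$$z=\frac{a_++a_-}{2}\ \varphi\Big(\frac{a_+-a_-}{2\mu}\Big).$$

**Step III. Average.** Output $\hat\theta=A^{-1}\bar z$, where $\bar z$ is the mean of $z$ over the $T$ examples.

Appendix C constructs the designs and their decoders.

## 5 Conclusion

For least squares with Gaussian noise, the rate $d^2/T$ is optimal on every log-concave design. Under the fourth-moment assumption of [23] alone, it can be improved by a factor of $d$. The dividing quantity in our proofs is the variance that a few linear measurements explain.

Our constants are not sharp, each example is used in one round only, and the logistic result is only a lower bound. The fast algorithm needs the design law. We make no empirical claim about language models.

## A Proof of Theorem 3.3 and Corollary 3.4

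The proof has three steps. Step I shows that the covariance of a single slice is close to the identity in Hilbert–Schmidt norm. Step II turns this into an affine-invariant inequality for determinants. Step III sums that inequality over the measurements. The standard facts we use are listed in Appendix E.

**Step I. One slice.** Let $(s,Y)\in\mathbb R\times\mathbb R^n$ be isotropic with log-concave density $\rho$, and let $p$ be the density of $s$. Put
$$u(t)=\min\{\mathbb P(s\le t),\ \mathbb P(s\ge t)\}.$$
Fix $s_0$ with $u:=u(s_0)>0$, and let $\ell=\log(e/u)$. Let $b$ and $D$ be the mean and covariance of the slice law $\rho(s_0,\cdot)/p(s_0)$, which is log-concave. We claim that
$$|b|\le C\ell,\qquad cu^2I\preceq D\preceq C\ell^2I,\qquad \|D-I\|_{\rm HS}\le C\ell^4. \tag{2}$$

*Linear functions.* For a unit vector $v$, the pair $(s,\langle v,Y\rangle)$ is isotropic and log-concave in the plane. By Fact E.2, the density of $\langle v,Y\rangle$ on the slice is at most $(C/u)e^{-c|t|}$. Splitting the integral at $|t|=C\ell$ bounds its second moment by $C\ell^2$. A density bounded by $C/u$ has variance at least $cu^2$. This proves the first two claims in (2).

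*Quadratic functions.* Fix $M\succeq0$ with $\|M\|_{\rm HS}=1$, and let $q(y)=y^\top My$. Write
$$m=\mathbb E\,q(Y)=\operatorname{tr}M,\qquad m_0=\mathbb E[q(Y)\mid s_0].$$
Lemma D.1 gives $\operatorname{Var}q(Y)\le8$. On the slice,
$$q(Y)=|M^{1/2}(Y-b)|^2+2\langle Mb,Y-b\rangle+q(b).$$
By Lemma D.1 again, the standard deviation of $q$ on the slice is at most $\sqrt8\|D\|+2\|D\|^{1/2}|b|\le C\ell^2$. By Fact E.3 we can therefore choose $r_1=m+C\ell^2$ and $r_0=m_0+C\ell^2$ such that
$$\mathbb P(q>r_1)\le u/8,\qquad \mathbb P(q\le r_0\mid s_0)\ge1/2 .$$

Since $q$ is convex, Fact E.1 shows that
$$G(t,r)=\int\rho(t,y)\,\mathbf 1\{q(y)\le r\}\,dy=p(t)\,\mathbb P(q\le r\mid s=t)$$
is jointly log-concave in $(t,r)$. Define
$$S=\{t:\ u(t)\ge u/2,\ \ \mathbb P(q\le r_1\mid s=t)\ge1/2\}.$$
The first condition holds on a set of probability at least $u/2$ on each side of $s_0$. By Markov's inequality, the second fails with probability at most $u/4$. Hence $S$ has probability at least $u/4$ on each side of $s_0$. Since $p\le1$, its Lebesgue measure is at least $u/2$. Fact E.2 also gives
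$$G(t,r_1)\ge cu\quad(t\in S),\qquad G(s_0,r_0)\ge cu .$$

We now compare $m_0$ with $m$ in both directions.

- *Upper bound.* The point $s_0$ lies between two points of $S$, so $G(s_0,r_1)\ge cu$ by log-concavity. Thus $\mathbb P(q\le r_1\mid s_0)\ge cu$. Fact E.3 on the slice gives $r_1\ge m_0-C\ell^4$, so $m_0\le m+C\ell^4$.
- *Lower bound.* Let $\bar r=(r_0+r_1)/2$. Log-concavity gives $G(t,\bar r)\ge cu$ for all $t\in(S+s_0)/2$. Integrating over $t$ yields $\mathbb P(q\le\bar r)\ge cu^2$. Fact E.3 for the full law gives $\bar r\ge m-C\ell^2$, so $m_0\ge m-C\ell^2$.

We have shown that $|\operatorname{tr}(M(D+bb^\top-I))|\le C\ell^4$ for every such $M$. Take $M$ proportional to the positive part of $D+bb^\top-I$, and then to its negative part. This gives $\|D+bb^\top-I\|_{\rm HS}\le C\ell^4$. Since $|b|^2\le C\ell^2$, (2) follows.

**Step II. One measurement.** For $\lambda\ge cu^2$ we have $\lambda-1-\log\lambda\le C\ell(\lambda-1)^2$. So (2) gives $\Phi(D)\le C\ell^9$.

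Now let $s_0$ be distributed as $s$. Then $u(s)$ is uniform on $(0,1/2)$, so $\mathbb E\ell^9\le C$. The law of total variance gives $n-\mathbb E\operatorname{tr}D=\mathbb E|b|^2$. Therefore, for a universal $C_0$,
$$-\mathbb E\log\det D=\mathbb E\,\Phi(D)+\mathbb E|b|^2\le C_0. \tag{3}$$
The term $\operatorname{tr}(D-I)$ is not bounded slice by slice. Only its average enters (3).

Next let $X$ have any log-concave density on an affine Euclidean space, with covariance $K$. Let $v$ be a unit vector, let $s=\langle v,X\rangle$, and let $K'$ be the covariance of $X$ given $s$, restricted to $v^\perp$.

Subtract from $P_{v^\perp}X$ its affine regression on $s$. The residual is uncorrelated with $s$, and its covariance $K_0$ satisfies $\det K=\operatorname{Var}(s)\det K_0$. Its conditional covariance given $s$ is still $K'$. Standardize $s$, whiten the residual, and apply (3). We obtain
$$\log\det K-\mathbb E\log\det K'\le\log\operatorname{Var}(s)+C_0. \tag{4}$$

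**Step III. Adaptive measurements.** In the setting of (4), let $\Delta=\mathbb E\,|\mathbb E[X\mid s]-\mathbb EX|^2$. The law of total variance gives $\mathbb E\operatorname{tr}K'=\operatorname{tr}K-\Delta$. The component along $v$ shows that $\Delta\ge\operatorname{Var}(s)$, so $\log\operatorname{Var}(s)\le\Delta/2$. The dimension drops by one, so (4) yields
$$\mathbb E\,\Phi(K')\le\Phi(K)-\Delta+1+\log\operatorname{Var}(s)+C_0\le\Phi(K)-\Delta/2+C_0+1. \tag{5}$$
This holds for every $v$, including a direction in which earlier measurements have enlarged the variance.

Condition on the seed. By induction, after $j$ measurements the posterior is almost surely the normalized restriction of the density to an affine subspace of codimension $j$. It is therefore log-concave, and (5) applies to the next measurement.

The posterior means form a martingale that starts at $0$. Hence $\mathbb E|b|^2$ is the sum of the expected values of $\Delta$ over the $k$ steps. Since $\Phi(I)=0$, summing (5) gives
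$$\mathbb E\,\Phi(D)+\tfrac12\mathbb E|b|^2\le(C_0+1)k .$$

General directions reduce to orthonormal ones by Gram–Schmidt. A redundant measurement can be replaced by a new direction, which can only increase $\mathbb E|b|^2$. For $k>d$, use $\mathbb E|b|^2\le d$.

Finally, let the design be log-concave and put $X=\Sigma^{-1/2}x$. Then $X=\mathbb EX+K^{1/2}\tilde X$, where $\tilde X$ is isotropic, $|\mathbb EX|\le1$ and $K\preceq I$. Measuring $X$ is equivalent to measuring $\tilde X$, so $V_k\le1+Ck$. This proves Theorem 3.3. ∎

*Proof of Corollary 3.4.* Whiten $X$, and let $B$ be the covariance of the whitened posterior mean. Then $0\preceq B\preceq I$ and $\operatorname{tr}B\le Ck$. In the eigenbasis of $\operatorname{Cov}X$,
$$\mathbb E|b-\mathbb EX|^2=\sum_i\lambda_iB_{ii}\le\sum_{i\le k}\lambda_i+Ck\lambda_k\le(C+1)\sum_{i\le k}\lambda_i .\qquad∎$$

## B Proof of Proposition 3.5 and Theorems 3.6 and 3.7

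The change of variables $x\mapsto\Sigma^{-1/2}x$, $\theta\mapsto\Sigma^{1/2}\theta$ lets us assume $\Sigma=I$.

*Proof of Proposition 3.5.* Draw the coordinates of $\theta^*$ independently with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, where $a=R/\sqrt d$. This prior $w$ is supported in the ball of radius $R$, and
$$\mathbb E|\nabla\log w(\theta^*)|^2=\pi^2d^2/R^2 .$$
Projecting $\hat\theta$ onto the cube does not increase its error, so we assume that it is bounded.

In both models, the score of the full example $(x_t,y_t)$ is $\epsilon_tx_t$, where $\epsilon_t=y_t-\mathbb E[y_t\mid x_t,\theta^*]$. The output is a function of the seed and the full data. Integration by parts in $\theta^*$ therefore gives
$$\mathbb E\Big\langle\hat\theta-\theta^*,\ \nabla\log w(\theta^*)+\sum_t\epsilon_tx_t\Big\rangle=d. \tag{6}$$

Generate $y_t$ from $\langle\theta^*,x_t\rangle$ and an independent variable $\omega_t$. For least squares, $\omega_t=\epsilon_t$. For the logistic model, $\omega_t$ is uniform and $|\epsilon_t|\le1$. In both cases $|\epsilon_t|\le\Psi(\omega_t)$ for a function with $\mathbb E\Psi^2=1$.

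Let $\mathcal G_t$ be generated by $\theta^*$, the seed, and the following variables for all $\tau\le t$:
$$\omega_\tau,\quad\langle\theta^*,x_\tau\rangle,\quad\langle\theta_{\tau,1},x_\tau\rangle,\ \dots,\ \langle\theta_{\tau,k},x_\tau\rangle .$$
All loss values up to round $t$, and $\epsilon_t$, are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the later rounds are independent of $x_t$. Hence
$$\mathbb E[\epsilon_tx_t\mid\mathcal G_T]=\epsilon_tb_t,\qquad b_t:=\mathbb E[x_t\mid\mathcal G_t].$$
These vectors are martingale differences, because $\mathbb E[\epsilon_tx_t\mid\mathcal G_{t-1}]=0$.

Given $\mathcal G_{t-1}$ and $\omega_t$, the vector $x_t$ has the design law and undergoes an adaptive $(k+1)$-measurement whose first direction is $\theta^*$. Thus $\mathbb E|\epsilon_tb_t|^2\le V_{k+1}\,\mathbb E\Psi^2=V_{k+1}$.

Now condition on $\mathcal G_T$ in (6), and use Cauchy–Schwarz and the orthogonality of martingale differences:
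$$d^2\le\mathbb E|\hat\theta-\theta^*|^2\,\big(\pi^2d^2/R^2+TV_{k+1}\big).\qquad∎$$

*Proof of Theorem 3.6.* The lower bound follows from Proposition 3.5 with $R=1$ and Theorem 3.3.

For the upper bound, the output $0$ has risk at most $1/2$, which handles $T<d^2/k$. Otherwise let $m=\lfloor k/2\rfloor$. For each example, draw independent $u_1,\dots,u_m\sim\mathcal N(0,I)$ and form
$$g=\frac1m\sum_{i=1}^m\frac{F(-\mu u_i;(x,y))-F(\mu u_i;(x,y))}{2\mu}\,u_i=\frac1m\sum_{i=1}^m y\langle x,u_i\rangle u_i .$$
In the original coordinates, this is minus the average of $m$ PaZO gradient estimates at $\theta=0$ with $\alpha=1/2$. We have $\mathbb Eg=\theta^*$. By (1),
$$\mathbb E|g|^2=\Big(1+\frac{d+1}m\Big)\mathbb E[y^2|x|^2]\le\frac{Cd^2}{k}.$$
The mean of $g$ over $T$ examples therefore has risk at most $Cd^2/(kT)$. ∎

*Proof of Theorem 3.7.* Let $|\theta|\le3$ and $|v|=1$. By (1), Cauchy–Schwarz and Chebyshev's inequality,
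$$\mathbb E\big[\langle v,x\rangle^2\mathbf 1\{|\langle\theta,x\rangle|>L\}\big]\le C/L\le1/2$$
for a large universal $L$. The second derivative of $t\mapsto\log(1+e^t)$ is bounded below on $[-L,L]$. So $\nabla^2f\succeq cI$ on the ball of radius $3$.

For $|\theta^*|\le1$, convexity then gives
$$f(\hat\theta)-f(\theta^*)\ge c\min\{|\hat\theta-\theta^*|^2,4\}\ge c|\hat\theta'-\theta^*|^2,$$
where $\hat\theta'$ is the projection of $\hat\theta$ onto the unit ball. Apply Proposition 3.5 and Theorem 3.3 to $\hat\theta'$. ∎

## C Proof of Theorem 4.1

The lower bound follows from Proposition 3.5 and $V_3\le d$. For $T<d$, the output $0$ gives the upper bound. It remains to prove the bound $Cd/T$.

**Step I. Analysis of the algorithm.** Suppose that $\varphi$ is odd and
$$\Sigma\preceq CI,\qquad|\varphi|^2\le Cd,\qquad\|A^{-1}\|\le C. \tag{7}$$
If $|y|>\mu|x_1|$, then $(a_++a_-)/2=|y|$ and $(a_+-a_-)/(2\mu)=\operatorname{sign}(y)x_1$. Since $\varphi$ is odd, $z=y\varphi(x_1)$.

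Otherwise $(a_++a_-)/2=\mu|x_1|\ge|y|$, and both $z$ and $y\varphi(x_1)$ have norm at most $C\mu|x_1|\sqrt d$. In either case, $|z-y\varphi(x_1)|\le C\mu|x_1|\sqrt d$.

We have $\mathbb E[y\varphi(x_1)]=A\theta^*$ and $\mathbb Ey^2\le2$. Therefore
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le C(d/T+\mu^2d)\le Cd/T .$$

Each design below has the form $x=x^\circ+\eta g'$, where $g'$ is an independent standard Gaussian and $0<\eta\le1$. Each therefore has a smooth positive density.

**Step II. Design (a).** Let $g\sim\mathcal N(0,I_d)$, and let $\chi(t)=\max\{-1,\min\{t,1\}\}$. Define
$$s=\sum_{i=1}^d3^{-i}\chi(2^ig_i),\qquad x^\circ=(s,g_2,\dots,g_d).$$
Since $\sum_i(2/3)^{2i}<1$, the function $s$ is 1-Lipschitz in $g$. So $x$ is an odd 2-Lipschitz function of $(g,g')$. Gaussian concentration gives $\Sigma\preceq4I$ and $\mathbb E\langle v,x\rangle^4\le C|v|^4$.

Let $\mathcal E$ be the event that $|g_i|\ge2^{-i}$ for all $i$. A union bound gives $\mathbb P(\mathcal E)\ge1-\sqrt{2/\pi}>1/5$. Let $\xi=\operatorname{sign}(g)$. On $\mathcal E$, the value $s$ equals the codeword $\sum_i3^{-i}\xi_i$, and distinct sign vectors have distinct codewords. Off $\mathcal E$, the law of $s$ has no atoms.

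Let $\varphi(t)$ be the sign vector whose codeword lies within $\sqrt\eta$ of $t$, and let $\varphi(t)=0$ if there is none. For small $\eta$ this is well defined and odd, with $|\varphi|^2\le d$. As $\eta\to0$, we have $\varphi(x_1)\to\xi\mathbf 1_{\mathcal E}$ almost surely. By dominated convergence,
$$A\to A^\circ:=\mathbb E[\mathbf 1_{\mathcal E}\,\xi\,x^{\circ\top}].$$

The signs $\xi$ are independent of $(|g_i|)_i$. So the first column of $A^\circ/\mathbb P(\mathcal E)$ is $(3^{-i})_{i\le d}$. For $i\ge2$, its $i$-th column is $\beta_ie_i$, where $\beta_i=\mathbb E[|g_i|\mid\mathcal E]\ge\sqrt{2/\pi}$. Solving this triangular system gives $\|(A^\circ)^{-1}\|\le C$. Thus (7) holds once $\eta$ is small enough, depending on $d$.

Finally, $\mathbb E[\mathbf 1_{\mathcal E}\xi\xi^\top]\preceq I$, so Cauchy–Schwarz gives $|A^\circ v|^2\le\mathbb E\langle v,x^\circ\rangle^2$. Hence $\Sigma\succeq cI$, and (1) follows.

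**Step III. Design (b).** By [1], there are $n\le Cd^2$ vectors $\xi^1,\dots,\xi^n\in\{\pm1\}^{d-1}$ such that, for $J$ uniform on $\{1,\dots,n\}$, the coordinates of $\xi^J$ are uniform and 4-wise independent. With an independent uniform sign $\omega$, put
$$x^\circ=\omega\,(1+J/n,\ \xi^J).$$

The covariance $\Sigma^\circ$ of $x^\circ$ has first diagonal entry in $[1,4]$ and lower block $I$. Its off-diagonal block is $\operatorname{Cov}(J/n,\xi^J)$, which has norm at most $1/2$ by Bessel's inequality. So $\frac12I\preceq\Sigma^\circ\preceq5I$. Four-wise independence gives $\mathbb E\langle v,\xi^J\rangle^4\le3|v|^4$, and (1) follows.

Let $\varphi(t)$ be the atom of $x^\circ$ whose first coordinate is nearest to $t$, with $\varphi=0$ at ties. This function is odd, and $|\varphi|^2\le d+3$. The first coordinates of the atoms are $1/n$-separated, so Chebyshev's inequality gives
$$\mathbb P(\varphi(x_1)\ne x^\circ)\le4n^2\eta^2 .$$
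By Cauchy–Schwarz,
$$\|A-\Sigma^\circ\|=\big\|\mathbb E[(\varphi(x_1)-x^\circ)x^\top]\big\|\le C\sqrt d\,n\eta .$$
This is at most $1/4$ when $\eta=cd^{-3}$ with $c$ small. Thus (7) holds. ∎

## D The Thin-Shell Inequality

**Lemma D.1** ([18]; see also [9]). *Every centered log-concave vector $Z$ in $\mathbb R^n$, possibly degenerate, satisfies $\operatorname{Var}|Z|^2\le8\|\operatorname{Cov}Z\|_{\rm HS}^2$.*

*Proof.* Convolve with a small Gaussian, restrict to a large ball and recenter. Moments up to order four converge under this approximation. So we may assume that $Z$ has density $e^{-V}$ on an open ball, where $V$ is smooth and convex with bounded derivatives of all orders. Take $\psi$, $\nu$ and $H=\nabla^2\psi$ from Fact E.4. Then
$$\log\det H=V(\nabla\psi)-\psi. \tag{8}$$

Define $Lh=\operatorname{tr}(H^{-1}\nabla^2h)-\langle(\nabla V)(\nabla\psi),\nabla h\rangle$. Differentiating (8) once shows that $Lh=e^\psi\operatorname{div}(e^{-\psi}H^{-1}\nabla h)$. So $L$ is symmetric with respect to $\nu$ when one of the two functions has compact support. Differentiating (8) twice gives
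$$LH=-H+H\,(\nabla^2V)(\nabla\psi)\,H+Q,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$

Put $W=\|H\|_{\rm HS}^2$ and $\Gamma=\sum_{i,j}\langle H^{-1}\nabla H_{ij},\nabla H_{ij}\rangle$. At a given point, use an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. The tensor $\psi_{ijl}$ is symmetric and $h_i/h_j+h_j/h_i\ge2$, so
$$\operatorname{tr}(HQ)=\sum_{i,j,l}\frac{h_i}{h_jh_l}\psi_{ijl}^2\ \ge\ \sum_{i,j,l}\frac{\psi_{ijl}^2}{h_l}=\Gamma .$$
Since $V$ is convex,
$$\tfrac12LW=\operatorname{tr}(H\,LH)+\Gamma\ge-W+2\Gamma. \tag{9}$$

To integrate (9), note that $L\psi$ is bounded and that $\psi$ has compact sublevel sets. Let $\kappa$ be a bounded, smooth, nonincreasing function that vanishes on $[3,\infty)$ and has $\kappa'\le-1$ on $[1,2]$. Testing $L\psi$ against $\kappa(\psi/r)$ gives
$$\int_{\{r\le\psi\le2r\}}\langle H^{-1}\nabla\psi,\nabla\psi\rangle\,d\nu=O(r).$$
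Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. By the chain rule, $\zeta_r=\zeta(\psi/r)$ satisfies $\int|L\zeta_r|\,d\nu=O(1/r)$. Since $W$ is bounded, multiplying (9) by $\zeta_r$, integrating and letting $r\to\infty$ gives
$$2\int\Gamma\,d\nu\le\int W\,d\nu .$$

Integration by parts gives $\int H\,d\nu=\int\nabla\psi\nabla\psi^\top d\nu=\operatorname{Cov}Z$. Applying Fact E.5 to each entry of $H$ gives
$$\int W\,d\nu-\|\operatorname{Cov}Z\|_{\rm HS}^2\le\int\Gamma\,d\nu .$$
Together, the last two inequalities yield $\int W\,d\nu\le2\|\operatorname{Cov}Z\|_{\rm HS}^2$.

Finally, for a test function $h$ as in Fact E.6, integration by parts gives
$$\mathbb E[Z_ih(Z)]=\int\langle He_i,(\nabla h)(\nabla\psi)\rangle\,d\nu .$$
Thus $\|z_i\|_{-1}^2\le\int|He_i|^2d\nu$. Fact E.6 applied to $|z|^2$ now gives $\operatorname{Var}|Z|^2\le4\int W\,d\nu\le8\|\operatorname{Cov}Z\|_{\rm HS}^2$. ∎

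## E Auxiliary Facts

**Fact E.1** ([21]). Integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Fact E.2** ([4, 7, 20]). An isotropic log-concave density $p$ on $\mathbb R$ satisfies
$$c\min\Big\{\int_{-\infty}^tp,\ \int_t^\infty p\Big\}\le p(t)\le1 .$$
An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c|z|}$ at every point $z$.

**Fact E.3** ([5, 8]). If $X$ is log-concave and $q$ is a polynomial of degree at most two, then $\|q(X)\|_{L^r}\le Cr^2\|q(X)\|_{L^2}$ for $r\ge2$. Consequently, for $0<\delta\le1$,
$$\mathbb P\Big(|q(X)-\mathbb Eq(X)|>C\sqrt{\operatorname{Var}q(X)}\,\log^2(e/\delta)\Big)<\delta .$$

**Fact E.4** (Moment measures; [16] and references there). Let $Z$ be centered with density $e^{-V}$ on a bounded open convex set, where $V$ is smooth and convex, and $V$ and all its derivatives are bounded. Then there is a smooth convex $\psi:\mathbb R^n\to\mathbb R$ such that $\nu=e^{-\psi}dx$ is a probability measure, $\nabla\psi$ is a diffeomorphism onto that set carrying $\nu$ to the law of $Z$, and $\nabla^2\psi$ is positive definite and bounded.

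**Fact E.5** ([6]). If $\nu=e^{-\psi}dx$ is a probability measure with $\psi$ smooth and $\nabla^2\psi\succ0$, then every smooth $h\in L^2(\nu)$ satisfies
$$\operatorname{Var}_\nu h\le\int\langle(\nabla^2\psi)^{-1}\nabla h,\nabla h\rangle\,d\nu .$$

**Fact E.6** ([3]). Let $Z$ be log-concave. Let $g$ be locally Lipschitz, with $g(Z)$ and all $\partial_ig(Z)$ square-integrable and $\mathbb E\nabla g(Z)=0$. Then
$$\operatorname{Var}g(Z)\le\sum_i\|\partial_ig\|_{-1}^2 .$$
Here $\|a\|_{-1}$ is the supremum of $\mathbb E[a(Z)h(Z)]$ over locally Lipschitz, square-integrable $h$ with $\mathbb E|\nabla h(Z)|^2\le1$.
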